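# A Sharp Cube-Root Step-Size Limit for Normalized Sequential Partial Update LMS with Slowly Fading Gaussian Array Inputs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sequential partial update LMS (S-LMS) saves computation by updating one block of coefficients per sample, in a fixed rotation. Godavarti and Hero proved that, for independent stationary snapshots, it converges in the mean whenever LMS does, and they asked what happens without independence. We determine the almost sure stability limit of normalized S-LMS for slowly fading Gaussian array inputs. We assume a smooth stationary input whose spectral density is full rank with a polynomial lower bound, and at least two coefficients per block. With more than two blocks we also assume time-reversible block powers. For every such input, every fixed step size in $(0,2)$ causes exponential divergence once the fading rate $\varepsilon$ is small enough, although full update normalized LMS is stable throughout this range. The transition is sharp and occurs at a step size asymptotic to $(\beta\varepsilon/\alpha)^{1/3}$. We give formulas for the positive constants $\alpha$ and $\beta$.

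## 1. INTRODUCTION

Partial updating lowers the cost of adaptive beamformers and equalizers. To use it safely, a designer must know how much of the LMS step-size range survives.

In [1], S-LMS was analyzed for small step sizes. In [2], Godavarti and Hero removed that restriction for convergence in the mean, assuming independent stationary snapshots. They also gave a sufficient condition for cyclo-stationary signals whose covariance changes little between samples, and they left dependent snapshots open. The cyclo-stationary failures in [2, 3], and the critical frequencies found for periodic inputs in [4], come from resonance between the signal and the update rotation. These results suggest that a stationary signal which varies much more slowly than the rotation should be harmless.

We prove the opposite for a broad class of smooth Gaussian array signals, specified by (A1) and (A2) below. For every signal in the class, the step-size limit of normalized S-LMS tends to zero as the cube root of the fading rate. No independence assumption is made and no worst-case signal is constructed. To our knowledge, neither this instability nor its threshold has been identified before.

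The mechanism is geometric. The filter quickly removes the component of its error along the current input. The remaining error is carried along as the input turns. For full update LMS this transport preserves length. For S-LMS it does not, and the random distortions accumulate. At a small step size $\mu$ they produce growth at rate $\alpha\mu^2$ per unit of fading time, while dissipation acts at rate $\beta\varepsilon/\mu$.

Several ideas are borrowed. The slowing of gradient adaptation at high gain goes back to [5]. Adiabatic transport is due to Kato [6], and non-unitary geometric phases appear in [7]. Our $L^2$ argument for exponential growth comes from Furstenberg's theory [8]; see [9, 10] for non-identically distributed factors. The corrector is Gordin's [11], and related expansions of Lyapunov exponents near isometries appear in [12, 13]. These results do not apply directly, because our factors are strongly dependent and their products become singular in the slow limit.

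Section 2 describes the algorithm and states the results. Section 3 studies the limiting transport, and Section 4 compares the algorithm with it. Section 5 completes the proofs. An example and conclusions follow in Sections 6 and 7.

## 2. ALGORITHM DESCRIPTION AND MAIN RESULT

Partition the $N$ coefficients into $P\ge2$ blocks, **each with at least two elements**. Let $I_1,\dots,I_P$ be the coordinate projections onto the blocks, with indices read modulo $P$.

Let $h(t)\in\mathbb C^N$ be a zero-mean, circular, stationary Gaussian process with spectral density matrix $\Gamma(\omega)$. Put $x=h/|h|$ and $p_i=|I_ix|^2$. We assume:

**(A1)** For some integer $m$ and constants $c,C>0$,
$$c(1+\omega^2)^{-m}I\le\Gamma(\omega)\le C(1+\omega^2)^{-4}I\quad\text{for all }\omega .$$

**(A2)** Either $P=2$, or the process $(p_1,\dots,p_P)$ has the same law as its time reversal.

Condition (A2) holds, for instance, if $\Gamma$ is even. By (A1), $h$ is mixing and has $C^2$ paths, and any finite set of its samples has a joint density.

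The normalized snapshots are $x_k=x(\varepsilon k)$, where $\varepsilon$ is the fading rate. With $d_k=W_{opt}^Hx_k+n_k$ and $e_k=d_k-W_k^Hx_k$, the S-LMS update is
$$W_{k+1}=W_k+\mu e_k^*I_kx_k .$$
The coefficient error $V_k=W_k-W_{opt}$ satisfies
$$V_{k+1}=A_kV_k+\mu n_k^*I_kx_k,\qquad A_k=I-\mu I_kx_kx_k^H. \tag{1}$$
The same matrices arise when normalized S-LMS receives $s_kh(\varepsilon k)$, for any nonzero symbols $s_k$. By the subadditive ergodic theorem,
$$\lambda(\mu,\varepsilon)=\lim_{k\to\infty}\frac1k\log\|A_{k-1}\cdots A_0\|$$
exists almost surely and is deterministic.

If $\lambda<0$, the initial error is forgotten exponentially fast. If $\lambda>0$, then for almost every $V_0$ the error almost surely grows exponentially, whatever the noise. Indeed, $|V_k|\ge\|A_{k-1}\cdots A_0\|\,|b_k^HV_0+c_k|$ for a unit vector $b_k$ and a scalar $c_k$ that do not depend on $V_0$. By Borel–Cantelli, the last factor eventually exceeds $1/k$. The output error is then unbounded too, since $|V_{k+1}-V_k|\le\mu|e_k|$.

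**Theorem 1.** *Assume (A1), (A2) and at least two coefficients per block. The constants $\alpha,\beta$ in (7) are finite and positive. Put*
$$\mu_c(\varepsilon)=(\beta\varepsilon/\alpha)^{1/3}.$$
*For every $\delta\in(0,1)$ and all sufficiently small $\varepsilon$,*
$$\lambda(\mu,\varepsilon)<0\quad\text{for }0<\mu\le(1-\delta)\mu_c(\varepsilon),$$
$$\lambda(\mu,\varepsilon)>0\quad\text{for }(1+\delta)\mu_c(\varepsilon)\le\mu\le2-\delta .$$

We deduce this from the following estimates.

**Theorem 2.** *Under the same assumptions:*

1. *For each compact $J\subset(0,2)$ there is $c_J>0$ such that $\lambda(\mu,\varepsilon)\ge c_J\varepsilon$ for all $\mu\in J$ and all small $\varepsilon$.*
2. *The constants $\alpha,\beta$ are finite and positive, and as $(\mu,\varepsilon)\to0$ with $\mu\ge\varepsilon^{3/4}$,*
$$\lambda(\mu,\varepsilon)/\varepsilon=\alpha\mu^2-\beta\varepsilon/\mu+o(\mu^2+\varepsilon/\mu).$$
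3. *For all small $\varepsilon$, $\lambda(\mu,\varepsilon)<0$ whenever $0<\mu\le\varepsilon^{3/4}$.*

In the proofs we set $n_k=0$, write $d=N-1$, and assume $\mu\le\mu_0<2$. Positive constants $c,C$ depend only on the law of $h$, the partition and $\mu_0$.

## 3. ANALYSIS: THE SLOW FADING LIMIT

### 3.1. Transport of the coefficient error

Fix a unit vector $x$. Put $\tau_i=1-\mu p_i$ and $\tau=\tau_1\cdots\tau_P$. Since $|\tau_i|\le e^{-c\mu p_i}$, we can define
$$r_i(x)=\frac{\mu}{1-\tau}\sum_{l=0}^{P-1}\tau_i\cdots\tau_{i+l-1}\,I_{i+l}x .$$
Direct substitution gives
$$x^Hr_i=1,\qquad (I-\mu I_ixx^H)r_i=\tau_ir_{i+1}. \tag{2}$$
The polynomial $(1-\tau)/\mu$ equals $1$ at $\mu=0$. Hence $r_i$ is smooth in $(x,\mu)$ for $0\le\mu<2$, and $r_i=x$ at $\mu=0$. The average $r=P^{-1}\sum_ir_i$ has the form $\sum_iw_i(p)I_ix$, with real weights satisfying
$$w_{i+1}=\tau_iw_i+\mu/P,\qquad \sum_iw_ip_i=1. \tag{3}$$
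Call $x$ *balanced* if every $p_i=1/P$. For $\mu>0$, (3) shows that the weights are all equal exactly when $x$ is balanced, and then $r=x$.

Along a piecewise $C^1$ path $\gamma$ on the unit sphere, consider
$$\dot Y=-r(x)\,\dot x^HY . \tag{4}$$
This equation preserves $x^HY=0$. It defines a linear map $T(\gamma)$, the *transport*, from the initial space $x^\perp$ to the final one. Transport does not depend on the parametrization, and retracing a path cancels it.

Write $U(\gamma)$ for the transport at $\mu=0$, which is unitary. Along the path,
$$\frac{d}{dt}(U^HT)=-U^H(r-x)\dot x^HU\,(U^HT). \tag{5}$$
Therefore $\log\|T^{\pm1}\|\le C\mu\int|\dot x|$, and
$$\frac{d}{dt}\log|\det T|=-\frac12\sum_iw_i(p)\dot p_i .$$
For $P=2$ the right side is the derivative of a bounded function of $p_1$. For any $P$ it changes sign under time reversal. Thus, by (A2), the transport along our random input over any fixed interval satisfies
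$$E\log|\det T|=0. \tag{6}$$
The integrability needed here follows from (9) below.

Let $r'=\partial_\mu r|_{\mu=0}$, and let $S(\gamma)$ be the traceless Hermitian part of $-\int U^Hr'\dot x^HU\,dt$. It measures the distortion of lengths to first order in $\mu$. With $\dot x_\perp=(I-xx^H)\dot x$, our constants are
$$\alpha=\lim_{n\to\infty}\frac{E\|S(x|_{[0,n]})\|_F^2}{Nn},\qquad \beta=\frac{P\,E|\dot x_\perp|^2}{N-1}. \tag{7}$$
For the path $\gamma_1$ followed by $\gamma_2$,
$$S(\gamma_2\gamma_1)=S(\gamma_1)+U(\gamma_1)^HS(\gamma_2)U(\gamma_1). \tag{8}$$

Fix a balanced vector $x_o=P^{-1/2}\sum_iv_i$, where $v_i$ is a unit vector in block $i$.

**Lemma 1.** *(a) Loops at $x_o$ that stay balanced have $T=U$ and $S=0$. Their transports are dense in the unitary group of $x_o^\perp$.*

*(b) For each $\mu\in(0,2)$, some loop at $x_o$ has a transport that is not a multiple of a unitary map.*

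*(c) Some loop at $x_o$ has $S\ne0$.*

*Proof.* For positive block powers $p$, put $x_p=\sum\sqrt{p_i}\,v_i$. Let $\mathcal S_p$ be the product of spheres on which the block powers equal $p$. Let $\mathcal Z$ be the orthogonal complement of all the $v_i$, and let $\mathcal Z'=x_p^\perp\ominus\mathcal Z$. Each block contains a unit vector $z_i\in\mathcal Z$.

Around a small parallelogram with tangent sides $sz,sy\in x_p^\perp$, the transport $U$ is $I\pm s^2(zy^H-yz^H)+O(s^3)$. Hence the Lie algebra of the closed group generated by loops in $\mathcal S_p$ contains $zy^H-yz^H$. We may take any $z\in\mathcal Z$. We may take $y$ in $\mathcal Z$, or any purely imaginary combination of the $v_i$ that lies in $\mathcal Z'$. These operators span the skew-Hermitian matrices whose $\mathcal Z'\times\mathcal Z'$ block vanishes. Their commutators supply the remaining block. So the closed group is the full unitary group. Taking $p$ balanced proves (a).

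For (b), choose an unbalanced $p$ close enough to balance that all $w_i>0$. Then $w_i\ne w_j$ for some $i,j$. Put $\Lambda=\sum\sqrt{w_l}\,I_l$. On $\mathcal S_p$, the substitution $(x,Y)\mapsto(\Lambda x,\Lambda^{-1}Y)$ turns (4) into unitary transport on another product of spheres. By the preceding paragraph, loops in $\mathcal S_p$ approximate a map with
$$z_i\mapsto\sqrt{w_j/w_i}\,z_j,\qquad z_j\mapsto\sqrt{w_i/w_j}\,z_i .$$
Join $x_o$ to $x_p$ by changing only the block powers. This path fixes $\mathcal Z$ pointwise, which proves (b).

For (c), take any positive unbalanced $p$. By (3), the $\mu$-derivatives at zero satisfy $w'_{l+1}-w'_l=1/P-p_l$. So $w'_i\ne w'_j$ for some $i,j$. For small $\mu$, transport in $\mathcal S_p$ preserves $|\Lambda^{-1}Y|$. Differentiating this identity gives
$$\partial_\mu|Tz|^2\big|_{\mu=0}=\sum_lw'_l\big(|I_lUz|^2-|I_lz|^2\big).$$
Choose a loop whose $U$ nearly exchanges $z_i$ and $z_j$. For these two vectors the derivative is nearly $\pm(w'_j-w'_i)$. Now attach the connecting path to and from $x_o$. It changes the squared length of a vector $y$ by $O(\mu|y_{\mathcal Z'}|^2)$, so it changes the two derivatives arbitrarily little. They remain different, and hence $S\neq0$. ∎

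### 3.2. Resampling the input

Define
$$M_j=1+\sup_{[j,j+2]}\big(|\dot x|+|\ddot x|^{1/2}\big).$$
Then
$$\Pr(M_j>s)\le Cs^{-13/2},\qquad\text{so}\quad EM_j^6<\infty. \tag{9}$$
To see this, let $L=1+\|h\|_{C^2[j,j+2]}$. It has Gaussian tails, and $M_j\le CL/\min|h|$. If $M_j>s$ and $L\le s^{1/16}$, then $|h|\le Cs^{-15/16}$ at one of $O(s)$ grid points of spacing $1/s$. This has probability $O(s^{1-15N/8})$, and $N\ge4$. In particular, $h$ almost surely never vanishes.

Let $C_0^1$ be the space of $C^1$ paths on $[0,1]$ that vanish, with their derivatives, at both ends.

**Lemma 2.** *(a) We can write $h=g+\sum_j\zeta_j(\cdot-j)$. Here the $\zeta_j$ are i.i.d. Gaussian with full support in $C_0^1$, and $g$ is an independent Gaussian process whose law is invariant under integer shifts.*

*(b) For each $k$ and each $\varepsilon\le1$, we can write $h(\varepsilon k)=z_0+c\varepsilon^m\xi$. Here $\xi$ is standard Gaussian in $\mathbb C^N$ and is independent of $z_0$ and all other samples.*

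*Proof.* Suppose that functions $\varphi_a$ satisfy $\|\sum c_a\varphi_a\|_{H^m}\le c_0\|(c_a)\|_{\ell^2}$, with $c_0$ small. For each finitely supported vector measure $\psi$, (A1) gives
$$\sum_a|\langle\psi,\varphi_a\rangle|^2\le Cc_0^2\|\psi\|_{H^{-m}}^2\le E|\langle\psi,h\rangle|^2 .$$
So the covariance of $\sum\xi_a\varphi_a$, with independent standard Gaussian $\xi_a$, is dominated by that of $h$. It can therefore be split off as an independent summand.

For (a), take $\varphi_a\in C_c^\infty(0,1)$ with dense span in $C^1_0$ and $\sum\|\varphi_a\|_{H^m}\le c_0$, together with all their integer translates. For (b), take a bump of height $c\varepsilon^m$ supported within distance $\varepsilon$ of $\varepsilon k$, in each coordinate direction. ∎

Write $T_j,U_j,S_j$ for the quantities belonging to the input on $[j,j+1]$. Given $g$, these triples are independent for different $j$, and the endpoints $x(j)$ are fixed.

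Every piecewise smooth path from $x(j)$ to $x(j+1)$ has the same transports as the normalization of some nonvanishing path in the conditional support of $h$. To build one, start along $g$ and retrace it. Then follow the given path, rescaled and with zero speed at its corners. Finish with a similar excursion along $g$.

Fix paths $\gamma_1$ from $x(j)$ to $x_o$ and $\gamma_2$ from $x_o$ to $x(j+1)$. Since transport depends continuously on the $C^1$ path, we obtain the following principle for almost every $g$.

**(R)** *If a continuous function of $(T_j,U_j,S_j)$ is almost surely constant given $g$, it takes that value on $\gamma_2\ell\gamma_1$ for every loop $\ell$ at $x_o$.*

## 4. ANALYSIS: FINITE FADING RATE

In this section $\mu\ge\varepsilon^{3/4}$ and $\varepsilon$ is small. Put
$$\eta=\varepsilon/\mu\le\varepsilon^{1/4},\qquad\sigma=\mu+\eta^{1/2}.$$
Split the error as
$$f_k=x_k^HV_k,\qquad Y_k=V_k-f_kr_k(x_k)\in x_k^\perp .$$
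The norm $[V_k]=\max(|Y_k|,|f_k|)$ is uniformly equivalent to $|V_k|$. Call $V_k$ *slow* if $|f_k|\le\eta^{1/2}|Y_k|$.

By (2), $V_{k+1}=Y_k+\tau_kf_kr_{k+1}(x_k)$, where $\tau_k$ is evaluated at $x_k$. Put $\Delta_k=x_{k+1}-x_k$ and $r_+=r_{k+1}(x_{k+1})$. Then
$$f_{k+1}=\tau_kf_k+\Delta_k^HY_k+O(|\Delta_k||f_k|), \tag{10}$$
$$Y_{k+1}=Y_k-r_+\Delta_k^HY_k-\tau_kf_k(I-r_+x_{k+1}^H)\big(r_+-r_{k+1}(x_k)\big). \tag{11}$$

Take $V_0$ uniform on the unit sphere and independent of everything else. Let $K_j=\lceil j/\varepsilon\rceil$ and $D_j=\log([V_{K_{j+1}}]/[V_{K_j}])$. Since $E\log|V_k|=E\log\|A_{k-1}\cdots A_0\|+O(1)$,
$$\lambda/\varepsilon=\lim_{n\to\infty}\frac1n\sum_{j<n}ED_j . \tag{12}$$

Let $G_j$ be the event that $M_j\le\eta^{-1/3}$ and $V_{K_j}$ is slow. We first show that deep fades cannot undo the growth by turning the error into the rapidly decaying direction.

**Lemma 3.** *On $G_j$, $V_{K_{j+1}}$ is slow, $|D_j|\le CM_j$, and $|f_k|\le C\eta^{1/2}|Y_k|$ for $K_j\le k\le K_{j+1}$. Uniformly in $j,l\ge1$,*
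$$\Pr(G_l^c)=O(\eta^{13/6}),\qquad E\big[|D_j|1_{G_l^c}\big]=o(\eta).$$

*Proof.* Suppose $M=M_j\le\eta^{-1/3}$. The powers $|I_kx_k|^2$ over any $P$ consecutive steps sum to at least $1-C\varepsilon M\ge1/2$. Hence
$$|\tau_k\cdots\tau_{k+n-1}|\le Ce^{-c\mu n}. \tag{13}$$
Divide the steps into windows of length comparable to $1/\mu$, on each of which this product is at most $1/4$. The number of windows is comparable to $1/\eta$.

Put $\theta=C\eta M\le C\eta^{2/3}$. In a window starting at $k$, (10) and (11) give
$$|Y_l-Y_k|\le\theta[V_k],\qquad |f_l|\le|\tau_k\cdots\tau_{l-1}||f_k|+\theta[V_k].$$
With $\rho=|f|/|Y|$, we obtain three facts about a window.

- The norm $[V]$ grows by a factor of at most $1+\theta$.
- If $\rho\le1$ at the start, the final ratio is at most $\rho/2+2\theta$, and $|Y|$ changes by a factor $1+O(\theta)$.
- If $\rho>1$ at both ends, $[V]$ is at least halved.

Thus any solution that starts with $\rho\le1$ ends slow, and its norm changes by a factor $e^{O(M)}$. Together with the bounds inside each window, this proves the assertions on $G_j$. A solution that does not end slow must have $\rho>1$ at all window endpoints in the first half of the interval. Its norm is therefore multiplied by at most $e^{CM-c/\eta}$.

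Put $k=K_j$, and apply these conclusions to $\Psi=A_{K_{j+1}-1}\cdots A_{k+1}$. On $x_{k+1}^\perp$ we have $|\Psi v|\ge e^{-CM}|v|$. So all singular values of $\Psi$ except the smallest are at least $e^{-CM}$. Let $y$ be a right singular vector for the smallest, and let $v=V_k/|V_k|$. If $V_{K_{j+1}}$ is not slow, then
$$\operatorname{dist}(A_kv,\mathbb Cy)\le e^{-c/\eta}. \tag{14}$$

Both $v$ and $y$ are functions of $V_0$ and of samples other than $z=h(\varepsilon k)$. Since the blocks have size at least two, there is a unit vector $b\perp y$ in the range of $I_k$. Then
$$b^HA_kv=z^H\Theta z/|z|^2,\qquad \Theta=(b^Hv)I-\mu vb^H .$$
Here $\|\Theta\|\ge\max(|b^Hv|,\mu-|b^Hv|)\ge\mu/2$. Apply Lemma 2(b). In a suitable real coordinate of $\xi$, the real or the imaginary part of $z^H\Theta z$ is a quadratic polynomial whose leading coefficient has modulus at least $c\mu\varepsilon^{2m}$. Therefore
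$$\Pr(|z^H\Theta z|\le s)\le C\big(s/(\mu\varepsilon^{2m})\big)^{1/2}.$$
Take $s=e^{-c/\eta}/\varepsilon$, and note that $\Pr(|z|^2>1/\varepsilon)\le Ce^{-c/\varepsilon}$. Since $1/\eta\ge\varepsilon^{-1/4}$, the probability of (14) is smaller than any power of $\varepsilon$. With (9), this gives $\Pr(G_{j+1}^c)=O(\eta^{13/6})$.

Finally, $\|A_k\|\le1+\mu$ and $\|A_k^{-1}\|\le1+\mu/|\tau_k|$. The law of $x$ has a bounded density on the sphere, so each $p_i$ has a bounded density. The logarithms of these two bounds therefore have $L^s$ norm at most $C_s\mu$, for every finite $s$. It follows that $\|D_j\|_{L^s}\le C_s/\eta$. Hölder's inequality with large $s$ proves the last assertion. ∎

Let $u_j$ be the normalized orthogonal projection of $V_{K_j}$ onto $x(j)^\perp$. If the projection vanishes, choose a unit vector determined by $x(j)$. Thus $u_j$ is determined by $g$, $V_0$ and the $\zeta_l$ with $l<j$. Define
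$$Q_j=P\int_j^{j+1}U^H\dot x\dot x^HU\,dt,$$
where $U=U(t)$ is the unitary transport from time $j$.

**Lemma 4.** *On $G_j$,*
$$D_j=\log|T_ju_j|-\eta\,u_j^HQ_ju_j+O(\sigma^3M_j^4),\qquad u_{j+1}=\frac{T_ju_j}{|T_ju_j|}+O(\sigma^2M_j^2).$$
*If also $M_j\le L$, both error terms are at most $C_L\eta^{1/2}$.*

*Proof.* Write $M=M_j$, count steps from $K_j$, and normalize $|Y_0|=1$. At both ends of the interval,
$$\big|u-Y/|Y|\big|\le C(\mu\eta^{1/2}+\varepsilon M). \tag{15}$$
Grouping (11) into sweeps of $P$ steps gives
$$Y_{k+P}=Y_k-P\varepsilon\,r\dot x^HY_k+O(\varepsilon^2M^2+\varepsilon M\eta^{1/2})|Y_k|.$$
This is an Euler scheme for (4). Gronwall's inequality proves the assertion for $M\le L$.

For the displayed estimates, suppose first that $\sigma M>1$. They then follow from $|D_j|+\big|\log|T_ju_j|\big|\le CM$ and $\|Q_j\|\le CM^2$.

Now suppose $\sigma M\le1$, and note that $\varepsilon=\mu\eta\le\sigma^3$. Since $|Y_k^Hr_+|\le C(\mu+\varepsilon M)|Y_k|$, each step of (11) changes $\log|Y_k|$ by $O(\varepsilon\sigma M)$. So $|Y_k|$ stays between two positive constants.

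By (3), the sequence $\hat f_k=P\eta\,w_k\dot x_k^HY_k$, with $w_k$ evaluated at $x_k$, satisfies
$$\hat f_{k+1}=\tau_k\hat f_k+\varepsilon\dot x_k^HY_k+O(\varepsilon\eta M^2).$$
By (10), $f_k$ satisfies the same recursion with error $O(\varepsilon\sigma M^2)$. Hence (13) gives
$$|f_k-\hat f_k|\le C\eta^{1/2}e^{-c\mu k}+C\eta\sigma M^2.$$
Since $w_k=1+O(\mu)$,
$$\varepsilon\sum_k|f_k-P\eta\,\dot x_k^HY_k|\le C\sigma^3M^2 .$$

The last term of (11), including its sign, equals $-f_k\big(\varepsilon\dot x_\perp+O(\mu\varepsilon M+\varepsilon^2M^2)\big)$. Thus, sweep by sweep, $Y_k$ follows
$$\dot Y=-r\dot x^HY-P\eta\,\dot x_\perp\dot x^HY, \tag{16}$$
with local errors that sum to $O(\sigma^3M^3)$. Incomplete sweeps and the rounding of the endpoints add $O(\varepsilon M)$.

These errors are amplified by at most a constant. To see this, add to (16) the term $\dot xx^HY$, which vanishes on $x^\perp$. The generator on $\mathbb C^N$ is then skew-Hermitian up to $O(\mu M+\eta M^2)=O(1)$.

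By (5), $T=U+O(\mu M)$ on every subinterval. Variation of constants in (16) now gives
$$Y_{\rm end}=T_jY_0-\eta\,U_jQ_jY_0+O(\sigma^3M^3),$$
where $Y_0$ has been moved into $x(j)^\perp$ at a cost of $O(\varepsilon M)$. Take the logarithm of the norm, and the direction. Finally replace the endpoint directions using (15). This is permitted because $u\mapsto\log|T_ju|$ is $O(\mu M)$-Lipschitz on the unit sphere. ∎

## 5. ANALYSIS: THE THREE STEP-SIZE RANGES

### 5.1. Fixed step sizes: proof of Theorem 2(1)

By compactness, it suffices to show $\liminf\lambda/\varepsilon>0$ along any sequence on which $\varepsilon\to0$ and the step size tends to some $\mu\in(0,2)$. In this subsection $T_j$ is taken at that limiting value.

*Step 1: growth of the transport.* Put $\hat T=T/|\det T|^{1/d}$. The map $u\mapsto Tu/|Tu|$ between unit spheres has Jacobian $|\hat Tu|^{-2d}$. Hence
$$(\pi(T)F)(u)=|\hat Tu|^{-d}F(Tu/|Tu|)$$
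defines a unitary map between their $L^2$ spaces. Put $\kappa_j=\|E[\pi(T_j)\mid g]\|$. We claim that $\kappa_j<1$ almost surely.

Otherwise there are unit vectors $F_n$ with $E\|\pi(T)F_n-\pi(T')F_n\|^2\to0$, where $T,T'$ are independent copies of $T_j$ given $g$. Let $\nu$ be a weak limit point of the measures $|F_n|^2du$. Then the image of $\nu$ under $T_j^{-1}$ is almost surely constant. By (R), some probability measure on the sphere of $x_o^\perp$ is invariant under every loop. By Lemma 1(a) it is uniform. The Jacobian formula then makes every loop transport a multiple of a unitary map, contrary to Lemma 1(b).

Apply $\pi(T_1)\cdots\pi(T_n)$ to the constant function and use conditional independence. This gives
$$E\big[\|\hat T_n\cdots\hat T_1\|^{-d}\mid g\big]\le\kappa_1\cdots\kappa_n .$$
By Jensen's inequality and (6),
$$E\log\|T_n\cdots T_1\|\ge c_1n,\qquad c_1=E(1-\kappa_0)/d>0. \tag{17}$$

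*Step 2: growth from every starting direction.* Fix $g$ and unit vectors $u\in x(0)^\perp$, $b\in x(1)^\perp$. The function $\zeta_0\mapsto b^HT_0u$ is real analytic on the open subset of $C_0^1$ where $g+\zeta_0$ never vanishes. This set is connected because $\mathbb C^N\setminus\{0\}$ is simply connected. By (R) and Lemma 1(a), the function is not identically zero.

At each of its zeros, some mixed derivative in the directions $\varphi_a,\mathrm i\varphi_a$ of Lemma 2 is therefore nonzero. The zero set is thus covered by countably many sets on which one such derivative vanishes and a derivative of the next order does not. Each of these sets meets every line in the corresponding direction in a countable set. By Fubini's theorem, $\Pr(b^HT_0u=0\mid g)=0$. Compactness of the spheres and dominated convergence give
$$\varpi(s):=E\sup_{b,u}\Pr(|b^HT_0u|\le s\mid g)\to0\qquad(s\to0).$$

Now let $b$ be a top right singular vector of $T_{j+n}\cdots T_{j+1}$. Given $g$, the pair $(b,u_j)$ is independent of $T_j$. Also
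$$|T_{j+n}\cdots T_ju_j|\ge\|T_{j+n}\cdots T_{j+1}\|\,|b^HT_ju_j| .$$
The logarithms of the left side and of the matrix norm are both bounded in modulus by $C\sum_{l=j}^{j+n}M_l$. Use this bound and Cauchy–Schwarz on the event $|b^HT_ju_j|\le s$. For $s<1$, (17) gives
$$E\log|T_{j+n}\cdots T_ju_j|\ge c_1n+\log s-C(n+1)\varpi(s)^{1/2}.$$
Choose first $s$ and then $n$ so that the right side is at least $1$. These choices do not depend on $j$ or $\varepsilon$.

*Step 3: return to the algorithm.* By Lemmas 3 and 4 and continuity of transport in $\mu$,
$$\sum_{l=j}^{j+n}D_l-\log|T_{j+n}\cdots T_ju_j|\to0$$
in probability, uniformly in $j\ge1$. On $\bigcap_{l=j}^{j+n}G_l$ the difference is dominated by $C\sum M_l$. The complement contributes $o(1)$ to its expectation, by Lemma 3. So (12) gives $\liminf\lambda/\varepsilon\ge1/(n+1)$. ∎

### 5.2. The critical range: proof of Theorem 2(2)

*Step 1: mixing of directions.* Let $\mathcal P_j$ be the space of zero-mean polynomials of degree at most four in $(u,\bar u)$ on the sphere of $x(j)^\perp$, with the $L^2$ norm. Let $q_j\le1$ be the norm of the map $F\mapsto E[F\circ U_j\mid g]$ from $\mathcal P_{j+1}$ to $\mathcal P_j$.

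If $q_j=1$, then for some nonzero $F$ the function $F\circ U_j$ is almost surely constant given $g$. By (R) and Lemma 1(a), $F$ is invariant under all unitary maps, and so it is zero. Thus $q_j<1$ almost surely. We claim that
$$E[q_0\cdots q_{n-1}]\le Ce^{-cn}. \tag{18}$$

By dominated convergence, $q_0$ is continuous at almost every $g|_{[0,1]}\in H^2[0,1]$. So $q_0\le1-c$ on an open set of probability at least $7/8$. Choose a Lipschitz function $\chi:H^2[0,1]\to[0,1]$ that equals $1$ off this set and has $E\chi\le1/4$. The sum $\sum_{j<n}\chi(g|_{[j,j+1]})$ is $C\sqrt n$-Lipschitz on $H^2[0,n]$.

The covariance operator of $g$ on that space is dominated by that of $h$. By the upper bound in (A1), its norm is bounded uniformly in $n$. Gaussian concentration shows that the sum exceeds $n/2$ with probability at most $e^{-cn}$. This proves (18).

*Step 2: the corrector.* Put $U_{n,j}=U_{n-1}\cdots U_j$ and
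$$B_j=\sum_{n\ge j}E[U_{n,j}^HS_nU_{n,j}\mid g].$$
For traceless Hermitian $B$, the function $u^HBu$ has mean zero and
$$\int(u^HBu)^2du=\frac{\operatorname{tr}B^2}{d(d+1)}. \tag{19}$$
So the $n$th term has Frobenius norm at most $q_j\cdots q_{n-1}E[\|S_n\|_F\mid g]$. Since $\|S_n\|_F\le CM_n$, the series converges in $L^4$ by (9), (18) and Hölder's inequality.

The $B_j$ are traceless, Hermitian and determined by $g$. Moreover,
$$\tilde S_j=S_j+U_j^HB_{j+1}U_j-B_j\qquad\text{satisfies}\qquad E[\tilde S_j\mid g]=0 .$$
By (8), $S(x|_{[0,n]})$ differs from the martingale $\sum_{j<n}U_{j,0}^H\tilde S_jU_{j,0}$ by terms bounded in $L^2$. Therefore the limit in (7) exists, and
$$\alpha=E\operatorname{tr}\tilde S_0^2/N .$$

Suppose $\alpha=0$. By (R) and (8), there are traceless Hermitian $B,B'$ with $S(\ell)+U(\ell)^HBU(\ell)=B'$ for all loops $\ell$ at $x_o$. The constant loop gives $B=B'$. Balanced loops then give $B=0$, by Lemma 1(a). This contradicts Lemma 1(c), so $\alpha>0$. Also $0<\beta<\infty$, by (9) and the nondegeneracy of $(h,\dot h)$.

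*Step 3: expansion.* Put
$$\psi_j(u)=\log|e^{\mu B_j}u|,\qquad \tilde u_j=\frac{e^{\mu B_j}u_j}{|e^{\mu B_j}u_j|},\qquad \tilde T_j=e^{\mu B_{j+1}}T_je^{-\mu B_j},$$
and let $\tilde M_j=M_j+\|B_j\|+\|B_{j+1}\|\in L^4$. On $G_j$, Lemma 4 gives
$$D_j+\psi_{j+1}(u_{j+1})-\psi_j(u_j)=\log|\tilde T_j\tilde u_j|-\eta\,u_j^HQ_ju_j+O(\sigma^3\tilde M_j^4). \tag{20}$$
When $\sigma\tilde M_j\le1$, this uses that $\psi_{j+1}$ is $O(\mu\tilde M_j)$-Lipschitz on the sphere. Otherwise every term is bounded by the error term. By Lemma 3 and Cauchy–Schwarz, $G_j^c$ contributes $o(\eta)$ to the expectations of the explicit terms in (20).

Write $\tilde T_j^H\tilde T_j=|\det T_j|^{2/d}e^{2Z}$, with $Z$ traceless and Hermitian. For small $\mu\tilde M_j$, expanding (5) gives
$$Z=\mu\tilde S_j+\mu^2S_j'+O(\mu^3\tilde M_j^3),$$
where $S'_j$ is traceless and $\|S_j'\|\le C\tilde M_j^2$. Consequently, for unit $u$,
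$$\log|\tilde T_ju|=\frac1d\log|\det T_j|+\mu\,u^H\tilde S_ju+\mu^2F_j(u)+O(\mu^3\tilde M_j^3), \tag{21}$$
where
$$F_j(u)=u^HS'_ju+u^H\tilde S_j^2u-(u^H\tilde S_ju)^2 .$$
When $\mu\tilde M_j$ is not small, (21) holds because its error term dominates the others.

Set $u=\tilde u_j$. The first term of (21) has mean zero by (6). The second has mean zero because $\tilde u_j$ and $\tilde S_j$ are independent given $g$.

*Step 4: averaging.* By (19), the spherical mean of $F_j$ is $\operatorname{tr}\tilde S_j^2/(d+1)$, whose expectation is $\alpha$. The expected spherical mean of $u^HQ_ju$ is $\beta$.

In computing $EF_j(\tilde u_j)$, we may replace $F_j$ by $E[F_j\mid g]$. Fix $n$. By Lemmas 3 and 4, as $(\mu,\varepsilon)\to0$, both $u_j$ and $\tilde u_j$ differ from $U_{j,j-n}u_{j-n}$ by $o(1)$ in probability, uniformly in $j>n$. Conditional independence and the equivalence of norms on $\mathcal P_{j-n}$ give
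$$|EF_j(\tilde u_j)-\alpha|\le CE[q_{j-n}\cdots q_{j-1}\tilde M_j^2]+o(1).$$
The first term does not depend on $j$, and tends to zero as $n\to\infty$ by (18). The same argument applies to $E[u_j^HQ_ju_j]$ and $\beta$.

Now average the expectation of (20) over $j$. The $\psi$ terms telescope, and $\sigma^3=o(\mu^2+\eta)$. By (12),
$$\lambda/\varepsilon=\alpha\mu^2-\beta\eta+o(\mu^2+\eta).\qquad∎$$

### 5.3. Very small step sizes: proof of Theorem 2(3)

Let $n=\lfloor1/(P\varepsilon)\rfloor$ and $y_l=x_{lP}$. For $0\le l<n$, sweep $l$ has the matrix
$$I-\mu y_ly_l^H+O(\mu^2+\mu\varepsilon M_0).$$
Let $\Phi$ be the product of these $n$ sweeps, and let $\Phi_0$ be the product of the contractions $I-\mu y_ly_l^H$. Then
$$\|\Phi\|\le\|\Phi_0\|+e^\theta-1,\qquad\theta=C(\mu^2/\varepsilon+\mu M_0).$$

Apply the factors of $\Phi_0$ in turn to a unit vector $v$. Let $a_l$ be the inner product of $y_l$ with the current iterate. Then
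$$1-|\Phi_0v|^2\ge\mu\sum_l|a_l|^2,\qquad |y_l^Hv|\le|a_l|+\mu\sum_i|a_i|.$$
It follows that
$$\|\Phi_0\|\le1-\frac{s\gamma_\varepsilon}2,\qquad s=\frac{\mu n}{(1+\mu n)^2},\qquad \gamma_\varepsilon=\lambda_{\min}\Big(\frac1n\sum_ly_ly_l^H\Big).$$
Therefore
$$E\log\|\Phi\|\le E\theta-\frac s2E[\gamma_\varepsilon e^{-\theta}].$$

The number $s$ is comparable to $\min(\mu/\varepsilon,\varepsilon/\mu)$. So $E\theta/s\le C\varepsilon^{1/4}$ for all $\mu\le\varepsilon^{3/4}$. Also $\gamma_\varepsilon\to\lambda_{\min}(\int_0^1xx^Hdt)$. This limit is almost surely positive, because $N$ distinct samples of $h$ are almost surely linearly independent. Hence $E\log\|\Phi\|<0$ for small $\varepsilon$, throughout this range of $\mu$. Subadditivity gives $\lambda<0$. ∎

### 5.4. Proof of Theorem 1

The ratio of $\alpha\mu^2$ to $\beta\varepsilon/\mu$ is $(\mu/\mu_c)^3$. Given $\delta$, Theorem 2(2) therefore supplies $\mu_1>0$ such that the asserted signs hold on $[\varepsilon^{3/4},\mu_1]$ for all small $\varepsilon$. Theorem 2(3) covers $(0,\varepsilon^{3/4}]$, and Theorem 2(1) covers $[\mu_1,2-\delta]$. ∎

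## 6. EXAMPLE

Consider $N\ge4$ independently fading antennas with the Butterworth Doppler spectrum $\Gamma(\omega)\propto(1+\omega^8)^{-1}I$, and alternate even and odd updates. The snapshots are stationary with covariance $I/N$. If they were independent, Theorem 2 of [2] would give convergence in the mean for all $\mu<2N$.

Let $\Omega^2$ be the second moment of the normalized Doppler spectrum. With unit power per antenna, $h$ and $\dot h$ are independent and $E|h|^{-2}=1/(N-1)$. So $E|\dot x_\perp|^2=\Omega^2$, and the almost sure stability limit is asymptotic to
$$\mu_c=\Big(\frac{2\Omega^2\varepsilon}{(N-1)\alpha}\Big)^{1/3}.$$
In this regime, making the fading eight times slower halves the limit.

The source of the growth can be seen directly. For two blocks, (3) gives $w_1/w_2=(2-\mu p_2)/(2-\mu p_1)$. Take $\mu=1$ and $p=(0.9,0.1)$. As in Lemma 1, a slow motion that carries the error $z_2$ into the direction $z_1$ multiplies its length by $\sqrt{19/11}$. Shifting the power to $p=(0.1,0.9)$ leaves this error unchanged. Carrying it back multiplies its length by $\sqrt{19/11}$ again.

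The fixed rotation is responsible. With full updates, $I-\mu x_kx_k^H$ is a contraction for $0<\mu<2$. A product of $N$ consecutive factors almost surely has norm below one, so the exponent is negative. If the block is drawn uniformly and independently at each step, as in [3], then in the absence of noise, averaging over that draw gives
$$E|V_{k+1}|^2=|V_k|^2-\frac{\mu(2-\mu)}P|x_k^HV_k|^2 .$$
So the mean square error of the randomized algorithm cannot grow on these inputs.

## 7. CONCLUSION

For Gaussian array inputs satisfying (A1) and (A2), with at least two coefficients per block, we have found the asymptotically exact almost sure step-size limit of normalized S-LMS in slow fading. The limit is $(\beta\varepsilon/\alpha)^{1/3}$, and divergence holds from just above it to any fixed value below $2$. On these stationary signals, sequential updating keeps only a vanishing fraction of the step-size range of full updating.

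The analysis does not cover tapped delay line regressors, strictly bandlimited Doppler spectra, or sensor noise that is independent from sample to sample. Such noise should add damping, and it would be useful to determine how much of it restores stability at a given step size.

## REFERENCES

[1] S. C. Douglas, "Adaptive filters employing partial updates," *IEEE Trans. Circuits Syst. II*, vol. 44, 1997.

[2] M. Godavarti and A. O. Hero III, "Stability analysis of the sequential partial update LMS algorithm," *Proc. ICASSP*, 2001.

[3] M. Godavarti and A. O. Hero III, "Partial update LMS algorithms," *IEEE Trans. Signal Process.*, vol. 53, 2005.

[4] P. Ramos, R. Torrubia, A. López, A. Salinas and E. Masgrau, "Step size bound of the sequential partial update LMS algorithm with periodic input signals," *EURASIP J. Audio Speech Music Process.*, 2007.

[5] M. M. Sondhi and D. Mitra, "New results on the performance of a well-known class of adaptive filters," *Proc. IEEE*, vol. 64, 1976.

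[6] T. Kato, "On the adiabatic theorem of quantum mechanics," *J. Phys. Soc. Japan*, vol. 5, 1950.

[7] J. C. Garrison and E. M. Wright, "Complex geometrical phases for dissipative systems," *Phys. Lett. A*, vol. 128, 1988.

[8] H. Furstenberg, "Noncommuting random products," *Trans. Amer. Math. Soc.*, vol. 108, 1963.

[9] I. Goldsheid, "Exponential growth of products of non-stationary Markov-dependent matrices," *Int. Math. Res. Not.*, 2022.

[10] A. Gorodetski and V. Kleptsyn, "Non-stationary version of Furstenberg theorem on random matrix products," arXiv:2210.03805.

[11] M. I. Gordin, "The central limit theorem for stationary processes," *Dokl. Akad. Nauk SSSR*, vol. 188, 1969.

[12] D. Dolgopyat and R. Krikorian, "On simultaneous linearization of diffeomorphisms of the sphere," *Duke Math. J.*, vol. 136, 2007.

[13] C. Sadel and H. Schulz-Baldes, "Random Lie group actions on compact manifolds: a perturbative analysis," *Ann. Probab.*, vol. 38, pp. 2224–2257, 2010.
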